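\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,upgreek}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title[Ergodic mean-field games in total variation]{Viscous ergodic mean-field games with controlled diffusion: when does regularity in total variation give an equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ergodic mean-field games in $\R^m$ with a compact control set, a uniformly elliptic diffusion matrix of Sobolev regularity, a measurable confining drift, and measurable costs of polynomial growth. Players may randomize. We prove that an equilibrium exists for every coupling that is Lipschitz and infinitely differentiable in total variation if and only if the diffusion matrix does not depend on the control. When it does, some such coupling has no approximate equilibrium either, while uniform differentiability restores existence. We then study local couplings on the line, for players who control only their variance. The cost is affine in the variance, with coefficients that are continuous, bounded and nondecreasing in the density. All these games have an equilibrium if and only if the drift is approximately differentiable almost everywhere.
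\end{abstract}

\maketitle

\section{Introduction}

We ask whether an ergodic mean-field game (MFG) in $\R^m$ has a solution when the cost depends regularly on the distribution of the players, regularity being measured in the Total-Variation (TV) norm. The problem couples a Bellman equation with a Fokker-Planck-Kolmogorov equation:
\begin{equation}\label{mfg}
\begin{gathered}
\textit{Find a constant $c$, a function $u$ and a probability measure $\mu$ with}\\
\min_{\alpha\in A}\{-\LL_\alpha u(x)+f(x,\alpha,\mu)\}=c\quad\text{and}\quad \LL^*_{\upalpha}\mu=0 .
\end{gathered}
\end{equation}
Here $A\subset\R^k$ is compact, the feedback $\upalpha(\cdot)$ realizes the minimum, and
\[
\LL_\alpha\varphi(x)=\tr\big(a(x,\alpha)D^2\varphi(x)\big)+b(x,\alpha)\cdot\nabla\varphi(x).
\]

Kouhkouh \cite{K} studies \eqref{mfg} with measurable data. He argues that TV suits stationary problems better than a Wasserstein distance, and he assumes that $f$ is Fr\'echet differentiable in TV, with a sign condition on the derivative. He also lets $a$ depend on the control. Our question is how these two choices interact: \emph{for which dynamics is regularity in TV enough to produce an equilibrium?}

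We allow randomized feedbacks, so that lack of convexity in $\alpha$ is never the obstruction. Write $\langle h,\pi\rangle=\int h\,d\pi$. Let $\G$ be the set of probability measures $\pi$ on $\R^m\times A$ such that
\begin{equation}\label{fpk}
\int\LL_\alpha\varphi(x)\,d\pi(x,\alpha)=0\qquad\forall\,\varphi\in C_0^\infty(\R^m),
\end{equation}
and let $\I$ be the set of their first marginals $\mu_\pi$. The space $\M$ of finite signed measures on $\R^m$ carries the TV norm $\|\cdot\|$. Absolutely continuous measures are identified with their densities. Throughout, $r=m+1$, $r'=r/(r-1)$ and $V(x)=(1+|x|^2)^{1/2}$.

\begin{definition}\label{def}
A \emph{solution} of \eqref{mfg} is a triple $(c,u,\pi)\in\R\times W^{2,r}_{\rm loc}(\R^m)\times\G$ such that $u$ has polynomial growth, the Bellman equation holds a.e.\ with $\mu=\mu_\pi$, and $\pi$-almost every $(x,\alpha)$ realizes the minimum. The \emph{gap} of $\pi\in\G$ is
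\[
\Gap_f(\pi)=\sup_{\tilde\pi\in\G}\,\langle f(\cdot,\cdot,\mu_\pi),\pi-\tilde\pi\rangle .
\]
\end{definition}

The gap is what one player can save by deviating. It vanishes exactly at solutions (Corollary \ref{cor}).

Our \textbf{main results} (Theorems \ref{main1}, \ref{main2} and \ref{main3}) read as follows, under the assumptions of \S\ref{sec:ass}.
{\itshape
\begin{enumerate}[label=(\arabic*)]
\item If $a$ does not depend on $\alpha$, every TV-continuous cost admits a solution. For every other dynamics and every running cost $g(x,\alpha)$, there is a coupling $F(x,\mu)$ such that the gap for $g+F$ is bounded away from zero. This $F$ is Lipschitz and $C^\infty$ in TV, and satisfies the sign condition of \cite{K}.
\item If the cost is uniformly differentiable in TV, a solution exists for all dynamics.
\item Let $m=1$, $A=[1,2]$ and $\LL_\alpha=\alpha\partial_x^2+b(x)\partial_x$. Consider the local costs $f_0(x,\mu(x))+\alpha f_1(x,\mu(x))$, with $f_0,f_1$ continuous, bounded and nondecreasing in the density. They all admit a solution if and only if $b$ is approximately differentiable a.e.
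\end{enumerate}}

Statement (2) shows that the regularity in (1) cannot be improved to a uniformly continuous derivative. Statement (3) shows that non-existence also occurs for an ordinary congestion cost, and that it is then decided by the fine structure of the measurable drift.

\subsection{Assumptions}\label{sec:ass}

\textit{Assumptions (A):} the dynamics. They are in force everywhere.
\begin{description}
\item[A1] $a$ is symmetric and continuous on $\R^m\times A$. The drift $b$ is Borel in $x$ and continuous in $\alpha$.
\item[A2] For some $p_0>m$ and every $\alpha$, $a(\cdot,\alpha)\in W^{1,p_0}_{\rm loc}$.
\item[A3] $\underline\Lambda I\le a\le\overline\Lambda I$, with $\underline\Lambda>0$.
\item[A4] $b(x,\alpha)\cdot x\le\gamma_1-\gamma_2|x|^\chi$, with $\gamma_1,\gamma_2,\chi>0$.
\item[A5] $|b(x,\alpha)|\le K_bV(x)^\theta$, with $\theta\ge0$.
\end{description}

Let $\HH$ be the set of functions $h(x,\alpha)$ that are Borel in $x$, continuous in $\alpha$, and satisfy $|h|\le KV^d$ for some $K,d>0$. A \emph{cost} is a function $f$ with $f(\cdot,\cdot,\mu)\in\HH$ for all $\mu\in\I$, with $K,d$ independent of $\mu$. It is \emph{TV-continuous} if $\|\mu_n-\mu\|\to0$ in $\I$ implies
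\begin{equation}\label{cont}
\sup_{\alpha\in A}|f(\cdot,\alpha,\mu_n)-f(\cdot,\alpha,\mu)|\to0\quad\text{locally in measure.}
\end{equation}
This covers local costs $f(x,\alpha,\mu(x))$ that are jointly continuous in their last two arguments.

\smallskip
\textit{Assumptions (F):} smooth couplings.
\begin{description}
\item[F1] $\mu\mapsto F(\cdot,\mu)$ is infinitely Fr\'echet differentiable from $\M$ to $C_b(\R^m)$, and each $F(\cdot,\mu)$ is $C^\infty$.
\item[F2] This map is globally Lipschitz.
\item[F3] $D_\mu F(x,\mu)[\nu]\le0$ for all $x$, $\mu$ and all $\nu\ge0$.
\end{description}
They imply assumptions (C1) and (C2) of \cite{K}.

\smallskip
\textit{Assumption (U):} uniform differentiability. The cost is defined, with $|f|\le KV^d$, for all probability densities $\mu$. For each $x$ it is continuous in $\alpha$, uniformly in $\mu$. For each $(x,\alpha)$, the function $\Phi=f(x,\alpha,\cdot)$ satisfies
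\begin{equation}\label{unif}
|\Phi(\nu)-\Phi(\mu)-D\Phi(\mu)[\nu-\mu]|\le\|\nu-\mu\|\,\omega(\|\nu-\mu\|)
\end{equation}
for all probability densities $\mu,\nu$. Here $D\Phi(\mu)\in(L^1)^*$, and $\omega$ is a nondecreasing function with $\omega(0+)=0$, which may depend on $(x,\alpha)$.

\subsection{Related results}

Mean-field games go back to \cite{LL,HMC}. For uncontrolled diffusion, Arapostathis, Biswas and Carroll \cite{ABC} solve ergodic games in $\R^m$ by a fixed point argument on occupation measures. Carmona and Lacker \cite{CL} treat, in finite horizon, interactions that need not be narrowly continuous. The positive half of (1) follows this line, and we claim no new idea for it or for \S\S\ref{sec:comp}--\ref{sec:one}; see also \cite{ABG}.

For controlled diffusion, Lacker \cite{La} proves existence with Wasserstein-continuous data, and PDE results appear in \cite{AP,CJK,IR}. The closest is the work of Sales and Smears \cite{SS} on stationary, fully nonlinear systems in bounded convex domains. They assume a Cordes condition, and a coupling that sends weakly convergent sequences in $L^2$ to strongly convergent ones. In our setting, (1) says that a hypothesis of this weak-to-strong kind cannot be replaced by smoothness in norm, for any controlled diffusion matrix. The non-existence examples in \cite[\S7]{La} and \cite{Ci} rely on unbounded interactions. Ours have bounded interactions and nondegenerate noise. We know of no earlier characterization such as (1) or (3).

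Several ideas are borrowed. The topological source of (1) is the failure of the fixed point property on noncompact convex sets, due to Klee \cite{Kl}, in the Lipschitz form of Lin and Sternfeld \cite{LS}. We smooth maps on $c_0$ by coordinatewise convolution, as in \cite{HJ}. The proof of (2) combines a replacement estimate familiar from propagation of chaos \cite{CST} with the weak sequential continuity of polynomials on $L^1$ \cite{Ry}; for weak continuity of uniformly smooth maps see \cite{CHL}. In (3), we exclude ties between actions with a function that agrees with no differentiable one on a set of positive measure. Levy and McLennan \cite{LM} used this device for discounted stochastic games. The existence half of (3) uses Young measures in the manner of Tartar \cite{Ta}.

\textbf{Section \ref{sec:known}} lists the theorems we quote. \textbf{Section \ref{sec:prel}} studies the sets $\G$ and $\I$ and prepares the constructions. \textbf{Section \ref{sec:main}} contains the main results, followed by remarks and examples.

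\section{Survey of known results}\label{sec:known}

\subsection{On invariant measures}

\begin{theorem}[{\cite[\S1.5 and \S2.4]{BKRS}}]\label{thm:fpk}
Let $L=\tr(\bar aD^2)+\bar b\cdot\nabla$ have Borel coefficients satisfying (A3) and (A5).
\begin{enumerate}[label=(\roman*)]
\item Every probability solution of $L^*\mu=0$ has a density in $L^{r'}_{\rm loc}$.
\item If also $\bar a\in W^{1,p_0}_{\rm loc}$ and (A4) holds, a probability solution exists.
\end{enumerate}
\end{theorem}

Let $\sigma_1,\dots,\sigma_n\ge0$ be smooth functions with sum $1$, and let $\alpha_1,\dots,\alpha_n\in A$. Applying (ii) to $\sum_i\sigma_i\LL_{\alpha_i}$ gives a probability measure $\mu$ with
\begin{equation}\label{mix}
\mu(dx)\sum_i\sigma_i(x)\delta_{\alpha_i}(d\alpha)\in\G .
\end{equation}

\subsection{On Bellman equations}

We use the Aleksandrov and strong maximum principles for $W^{2,r}_{\rm loc}$ functions \cite[Theorems 9.1 and 9.6]{GT}. Minimizers in Bellman equations are always chosen Borel in $x$.

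\begin{theorem}[\cite{DKL}, {\cite[Ch.~7]{CC}}, {\cite[\S3]{CCKS}}]\label{thm:bell}
Let $B'\Subset B$ be balls and $h\in\HH$.
\begin{enumerate}[label=(\roman*)]
\item The equation $\min_\alpha\{-\LL_\alpha u+h\}=0$ has a unique solution in $W^{2,r}(B)$ vanishing on $\partial B$.
\item Every solution $u\in W^{2,r}(B)$ satisfies $\|u\|_{W^{2,r}(B')}\le C(\sup_B|u|+\sup_{B\times A}|h|)$, with $C$ independent of $u$ and $h$.
\item If $u_n\rightharpoonup u$ in $W^{2,r}(B)$ and $\min_\alpha\{-\LL_\alpha u_n+h\}\to0$ in $L^\infty(B)$, then $u$ is a solution.
\end{enumerate}
\end{theorem}

\subsection{On Lipschitz maps and approximate derivatives}

\begin{theorem}[\cite{LS}]\label{thm:LS}
If a convex subset $Q$ of a normed space is not totally bounded, there is a Lipschitz map $T_0:Q\to Q$ with $\inf_{z\in Q}\|T_0(z)-z\|>0$.
\end{theorem}

A measurable function on $\R$ is \emph{approximately differentiable} at $x$ if it is differentiable at $x$ along a set of density one at $x$. The set of such points is measurable. Lebesgue's density theorem gives (i) below. Part (ii) is Whitney's theorem \cite[3.1.8 and 3.1.16]{Fe}.

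\begin{theorem}\label{thm:W}
Let $\beta$ be measurable and let $D\subset\R$ be a measurable set.
\begin{enumerate}[label=(\roman*)]
\item If $\beta$ agrees on $D$ with a function that is differentiable a.e.\ on $D$, then $\beta$ is approximately differentiable a.e.\ on $D$.
\item If $\beta$ is approximately differentiable a.e.\ on $D$, then almost all of $D$ is covered by countably many measurable sets on each of which $\beta$ agrees with a function in $C^1(\R)$.
\end{enumerate}
\end{theorem}

\section{Preliminary results}\label{sec:prel}

\subsection{A compactness property}\label{sec:comp}

By (A3) and (A4), for $\ell\ge2$ there are $C_\ell,c_\ell>0$ such that
\begin{equation}\label{lyap}
\LL_\alpha V^\ell\le C_\ell-c_\ell V^{\ell-2+\chi}\qquad\text{on }\R^m\times A.
\end{equation}

\begin{lemma}\label{lem:comp}
\begin{enumerate}[label=(\roman*)]
\item $\I$ is bounded in $L^{r'}(B)$ for every ball $B$.
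\item Let $\pi\in\G$, and let $w\in W^{2,r}_{\rm loc}$ tend to $+\infty$ at infinity. If $(\LL w)^+\in L^1(\pi)$, then $\LL w\in L^1(\pi)$ and $\langle\LL w,\pi\rangle\ge0$.
\item Moments of every order are bounded on $\I$.
\item $\G$ is nonempty, convex and narrowly compact, and $\pi\mapsto\langle h,\pi\rangle$ is continuous on $\G$ for each $h\in\HH$. In particular $\I$ is weakly compact in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Disintegrate $\pi$ and average the coefficients in $\alpha$. Theorem \ref{thm:fpk}(i) gives $\mu_\pi\in L^{r'}(B)$. If the marginals of some $\pi_n\in\G$ had norms at least $4^n$, this would fail for $\sum_{n\ge1}2^{-n}\pi_n\in\G$.

(ii) By (i), \eqref{fpk} extends to compactly supported $\varphi\in W^{2,r}$. Let $\tau_n$ be smooth and concave, with $\tau_n'=1$ on $(-\infty,n]$ and $\tau_n=0$ on $[n+1,\infty)$. Then $0=\langle\LL\tau_n(w),\pi\rangle\le\langle\tau_n'(w)\LL w,\pi\rangle$. Conclude with Fatou's lemma.

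(iii) Apply (ii) to $V^\ell$ and use \eqref{lyap}.

(iv) The set $\G$ is convex, nonempty by \eqref{mix}, and tight by (iii). The bounds (i) and (iii) persist on its narrow closure $\overline\G$. Continuous compactly supported functions are dense in $L^r(B;C(A))$. So for $h\in\HH$, the functional $\langle h,\cdot\rangle$ is a uniform limit on $\overline\G$ of narrowly continuous ones. Taking $h=\LL\varphi$ shows that $\overline\G=\G$.
\end{proof}

\subsection{The problem of one player}\label{sec:one}

We first record a Liouville property:
\begin{equation}\label{liou}
\begin{gathered}
\text{if $v\in W^{2,r}_{\rm loc}$ has polynomial growth and $\LL_{\upalpha}v\ge0$ a.e.}\\
\text{for some Borel $\upalpha:\R^m\to A$, then $v$ is constant.}
\end{gathered}
\end{equation}
Indeed, choose $\ell\ge2$ with $v=o(V^\ell)$, and a closed ball outside which $\LL_\alpha V^\ell\le0$. The maximum principle for $v-\e V^\ell$, with $\e\to0$, shows that $v$ attains its supremum on that ball. The strong maximum principle then applies.

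\begin{proposition}\label{prop:hjb}
Let $h\in\HH$, with $|h|\le KV^d$. There is $(c,u)\in\R\times W^{2,r}_{\rm loc}$ such that
\begin{equation}\label{hjb}
\min_{\alpha\in A}\{-\LL_\alpha u+h\}=c\quad\text{a.e.}
\end{equation}
The quantities $|c|$, $\sup|u|/V^{d+2}$ and the local $W^{2,r}$ norms of $u$ have bounds that depend on $h$ only through $K$ and $d$. Moreover, every solution of \eqref{hjb} with polynomial growth satisfies
\begin{equation}\label{verif}
\langle-\LL u+h-c,\pi\rangle=\langle h,\pi\rangle-c\quad\forall\,\pi\in\G,\qquad c=\min_{\pi\in\G}\langle h,\pi\rangle .
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1. (Existence)} Fix $R$ such that $\LL_\alpha V^{d+2}\le-V^d$ outside $B_R$. For $n>R$ and $c\in\R$, solve \eqref{hjb} in $B_n$ with zero boundary values. By the Aleksandrov principle, the value at $0$ is continuous in $c$. It is nonnegative for large $c$ and nonpositive for large $-c$. Hence there is a pair $(c_n,u_n)$ with $u_n(0)=0$.

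Put $M_n=K+|c_n|+\sup_{B_R}|u_n|$. Along a minimizing feedback, $|\LL_{\upalpha}u_n|\le M_nV^d$. The maximum principle in $B_n\setminus B_R$ gives $|u_n|\le M_nV^{d+2}$ in $B_n$.

We claim that $M_n$ is bounded for large $n$, uniformly over $|h|\le KV^d$. Otherwise, by Theorem \ref{thm:bell}, a sequence of pairs $(c_n,u_n)/M_n$ converges to a pair $(\bar c,\bar u)$ with
\[
\min_\alpha\{-\LL_\alpha\bar u\}=\bar c,\qquad |\bar u|\le V^{d+2},\qquad\bar u(0)=0,\qquad|\bar c|+\sup_{B_R}|\bar u|=1 .
\]
Along a minimizing feedback, \eqref{liou} applies to $\bar u$ or to $-\bar u$. Thus $\bar u=0$ and $\bar c=0$, a contradiction. Theorem \ref{thm:bell} now lets us pass to the limit in $(c_n,u_n)$.

\textit{Step 2. (The identity)} Let $u$ be a solution with $u=o(V^\ell)$. Since $\LL_\alpha u\le h-c$, Lemma \ref{lem:comp}(ii) applied to $u+V^\ell$ shows that $\LL u\in L^1(\pi)$. Apply it again to $\pm u+\e V^\ell$ and let $\e\to0$. We get $\langle\LL u,\pi\rangle=0$. This proves the identity, and hence $\langle h,\pi\rangle\ge c$.

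\textit{Step 3. (The value)} The function $h^\sharp=\min\{1,-\LL u+h-c\}$ is nonnegative, lies in $\HH$ after a change on a null set, and has $\min_\alpha h^\sharp=0$ a.e. Given a ball $B$ and $\e>0$, there are $\alpha_1,\dots,\alpha_n$ and a Borel partition $(P_i)$ of $\R^m$ with $\|\sum_i1_{P_i}h^\sharp(\cdot,\alpha_i)\|_{L^r(B)}<\e$. This remains true for suitable mollifications $\sigma_i$ of the $1_{P_i}$. The measure \eqref{mix} then satisfies
\[
\langle h^\sharp,\pi\rangle\le C_B\,\e+\sup_{\mu\in\I}\mu(\R^m\setminus B).
\]
So $\inf_\G\langle h^\sharp,\cdot\rangle=0$, and the infimum is attained by Lemma \ref{lem:comp}. A minimizer has $\langle h,\pi\rangle=c$ by Step 2.
\end{proof}

\begin{corollary}\label{cor}
Let $f$ be a cost.
\begin{enumerate}[label=(\roman*)]
\item A measure $\pi\in\G$ is part of a solution if and only if $\Gap_f(\pi)=0$.
\item If \eqref{cont} holds whenever $\mu_n\rightharpoonup\mu$ weakly in $L^1$ within $\I$, then \eqref{mfg} has a solution.
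\item If $h=h(x)\ge0$ is bounded, Borel and not a.e.\ zero, then $\min_{\mu\in\I}\langle h,\mu\rangle>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{verif}, whose integrand is nonnegative. In (ii), Lemma \ref{lem:comp} shows that $(\pi,\tilde\pi)\mapsto\langle f(\cdot,\cdot,\mu_\pi),\tilde\pi\rangle$ is continuous on $\G\times\G$. It is affine in $\tilde\pi$, so the Kakutani-Fan-Glicksberg theorem gives a $\pi$ with zero gap. In (iii), if the minimum $c$ were $0$, then $\LL_\upalpha u=h\ge0$ along a minimizing feedback. By \eqref{liou}, $h=0$ a.e.
\end{proof}

\subsection{An oscillation property}

Players who control the diffusion can imprint a pattern of fixed amplitude and arbitrarily high frequency on their density. However, one density can carry only boundedly many of these patterns.

\begin{proposition}\label{prop:osc}
Suppose that $a(x,\cdot)$ is not constant for some $x$. There are a ball $B$ and $\delta>0$ with the following property. For every $\e>0$ there are $\mu_n\in\I$, functions $\zeta_n\in C_0^\infty(B)$ with $|\zeta_n|\le1$, and an integer $N_1$, such that
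\begin{enumerate}[label=(\roman*)]
\item $\langle\zeta_n,\rho\rangle\to0$ for every $\rho\in L^1$;
\item $\langle\zeta_n,\mu_n\rangle\ge\delta$, and $|\langle\zeta_j,\mu_n\rangle|\le\e/2$ for $j\ne n$;
\item $\#\{n:\langle\zeta_n,\mu\rangle>\e\}\le N_1$ for every $\mu\in\I$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\alpha_1,\alpha_2$, a unit vector $\xi$ and a ball $B$ such that $a^->0$ on $B$, where
\[
a^\pm(x)=\tfrac12\,\xi\cdot\big(a(x,\alpha_1)\pm a(x,\alpha_2)\big)\xi .
\]
Let $s_n(x)=\sin(n\xi\cdot x)$, and let $\mu_n$ be given by \eqref{mix} with weights $(1+s_n)/2$ and $(1-s_n)/2$. Fix a nonzero $\psi\in C_0^\infty(B)$ with $\psi\ge0$. Testing \eqref{fpk} with $n^{-2}\psi s_n$ gives $\langle\psi s_n(a^++a^-s_n),\mu_n\rangle=O(1/n)$, that is,
\[
\big\langle\tfrac12\psi a^-\cos(2n\xi\cdot x)-\psi a^+\sin(n\xi\cdot x),\,\mu_n\big\rangle=\tfrac12\langle\psi a^-,\mu_n\rangle+O(1/n).
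\]
The right side has a positive lower limit by Corollary \ref{cor}(iii). Approximate $\psi a^\pm$ uniformly by functions in $C_0^\infty(B)$, and rescale. We obtain $\delta>0$ and functions
\[
\zeta_n=\psi_1\cos(2n\xi\cdot x)+\psi_2\sin(n\xi\cdot x),\qquad\psi_1,\psi_2\in C_0^\infty(B),
\]
with $|\zeta_n|\le1$, and $\langle\zeta_n,\mu_n\rangle\ge\delta$ for large $n$. The Riemann-Lebesgue lemma gives (i).

Pass to a subsequence with $\mu_n\rightharpoonup\mu_\infty$ in $L^1$, along which $\langle\zeta_n,\mu_n\rangle\ge\delta$ and $|\langle\zeta_n,\mu_\infty\rangle|\le\e/4$. Extract inductively and relabel so that, for $j<n$,
\[
|\langle\zeta_j,\mu_n-\mu_\infty\rangle|\le\e/4,\qquad|\langle\zeta_n,\mu_j\rangle|\le\e/2,\qquad\Big|\int\zeta_j\zeta_n\,dx\Big|\le2^{-n}.
\]
This gives (ii). For (iii), let $\bar\zeta$ be the average of $N$ distinct $\zeta_n$ with $\langle\zeta_n,\mu\rangle>\e$. Then $|\bar\zeta|\le1$ and $\|\bar\zeta\|_{L^2}^2\le(|B|+2)/N$. Since $r\ge2$, Lemma \ref{lem:comp}(i) gives $\e\le C\|\bar\zeta\|_{L^r}\le C'N^{-1/r}$, which bounds $N$.
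\end{proof}

\subsection{A map without approximate fixed points}

Let $\ell^1_+$ be the cone of nonnegative summable sequences.

\begin{lemma}\label{lem:T}
There are $\delta_0>0$, an integer $N_0\ge1$ and a Lipschitz map $T:\ell^1_+\to\ell^1_+$ such that, for every $z$,
\[
|T(z)|_1\le1,\qquad\#\{n:T_n(z)\ne0\}\le N_0,\qquad|T(z)-z|_1\ge\delta_0 .
\]
On each compact set, all but finitely many $T_n$ vanish identically.
\end{lemma}

\begin{proof}
The convex set $Q=\{z\in\ell^1_+:|z|_1\le1\}$ is not totally bounded in $c_0$. Theorem \ref{thm:LS} gives $T_0:Q\to Q$, Lipschitz for $|\cdot|_\infty$, with $|T_0(z)-z|_\infty\ge4\delta_0>0$. Set $S(z)=(T_0(z)-2\delta_0)^+$ coordinatewise. It has at most $N_0=\lceil1/(2\delta_0)\rceil$ nonzero entries, so $S$ is Lipschitz for $|\cdot|_1$. Also $|S(z)-z|_1\ge2\delta_0$.

Define $T(z)=S\big(z/\max\{1,|z|_1\}\big)$. With $t=(|z|_1-1)^+$, we have
\[
|T(z)-z|_1\ge\max\{t,2\delta_0-t\}\ge\delta_0.
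\]
The last assertion holds because compact subsets of $c_0$ have uniformly small tails.
\end{proof}

\subsection{A continuity property}

\begin{lemma}\label{lem:unif}
Let $\Phi$ be a bounded function on the probability densities that satisfies \eqref{unif}. If $\mu_n\rightharpoonup\mu$ weakly in $L^1$ within $\I$, then $\Phi(\mu_n)\to\Phi(\mu)$.
\end{lemma}

\begin{proof}
Take a refining sequence of finite partitions of $\R^m$ into sets of positive measure, generating the Borel sets. Let $\gamma^j_x$ be the standard Gaussian measure conditioned on the cell of the $j$-th partition that contains $x$. For a probability density $\rho$, put $\rho^j=\int\gamma_x^j\,\rho(x)\,dx$. By martingale convergence, $\rho^j\to\rho$ in $L^1$.

Let $X_1,\dots,X_N$ be independent with law $\rho$. The random densities
\[
\nu_i=\frac1N\sum_{l\le i}\gamma^j_{X_l}+\frac{N-i}N\rho^j,\qquad0\le i\le N,
\]
form a finitely valued martingale, with increments of norm at most $2/N$. Apply \eqref{unif} to each increment. The linear terms have mean zero, so
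\[
|\mathbb E\,\Phi(\nu_N)-\Phi(\rho^j)|\le2\omega(2/N).
\]
The step functions $\Phi(\frac1N\sum_l\gamma^j_{x_l})$ are uniformly bounded and do not depend on $\rho$. Let $\Phi_N\in L^\infty(\R^{mN})$ be their weak-$*$ limit along a subsequence $j\to\infty$. Then
\[
|\langle\Phi_N,\rho^{\otimes N}\rangle-\Phi(\rho)|\le2\omega(2/N)\qquad\text{for every }\rho .
\]
The densities $\mu_n^{\otimes N}$ converge narrowly to $\mu^{\otimes N}$ and are bounded in $L^{r'}_{\rm loc}$, so they converge weakly in $L^1$. Hence $\limsup_n|\Phi(\mu_n)-\Phi(\mu)|\le4\omega(2/N)$. Let $N\to\infty$.
\end{proof}

\section{Main results: existence and non-existence}\label{sec:main}

\subsection{Non-local couplings}

\begin{theorem}\label{main1}
Assume (A) and fix $g\in\HH$. The following statements are equivalent.
\begin{enumerate}[label=(\Roman*)]
\item The matrix $a(x,\alpha)$ does not depend on $\alpha$.
\item The set $\I$ is compact in TV.
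\item Problem \eqref{mfg} has a solution for every TV-continuous cost.
\item Problem \eqref{mfg} has a solution for $f=g+F$, whenever $F$ satisfies (F).
\end{enumerate}
If they fail, then for every $M>0$ there is $F$ satisfying (F) such that $\Gap_{g+F}(\pi)\ge M$ for all $\pi\in\G$.
\end{theorem}

\begin{proof}
\textit{Step 1. ((I) implies (II))} By Lemma \ref{lem:comp}, it suffices to show that $\pi_n\to\pi$ in $\G$ implies $L^1_{\rm loc}$ convergence of the marginals $\rho_n$ to $\rho$. Let $0\le\psi\in C_0^\infty(B)$, with $B$ a ball. Solve
\[
\tr(aD^2\varphi_n)=\operatorname{sign}(\rho_n-\rho)\ \text{ in }B,\qquad\varphi_n=0\ \text{ on }\partial B .
\]
The $\varphi_n$ are bounded in $W^{2,r}(B)$ \cite[\S9.6]{GT}, hence precompact in $C^1(\overline B)$. We have $\LL_\alpha(\psi\varphi_n)=\psi\operatorname{sign}(\rho_n-\rho)+k_n$, where $k_n\in\HH$ involves only $\varphi_n$ and $\nabla\varphi_n$. So the $k_n$ are precompact for uniform convergence on $\R^m\times A$. By \eqref{fpk} and Lemma \ref{lem:comp}(iv),
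\[
\int\psi\,|\rho_n-\rho|\,dx=-\langle k_n,\pi_n-\pi\rangle\to0 .
\]

Under (II), weak and TV convergence agree on $\I$, so (III) follows from Corollary \ref{cor}(ii). Clearly (III) implies (IV). It remains to prove the last assertion when (I) fails.

\textit{Step 2. (The coupling)} Take $\delta$ from Proposition \ref{prop:osc}, and $T,N_0,\delta_0$ from Lemma \ref{lem:T}. Apply the proposition with $\e=\delta/(3N_0)$. For $y\in\ell^\infty$ set
\[
t(y)=\min\big\{t\ge1:\#\{n:y_n>t\}\le N_1\big\},\qquad z_n(y)=(y_n-t(y))^+,
\]
\[
\lambda(y)=T(z(y))-z(y).
\]
The function $t$ is $1$-Lipschitz, and $z(y)$ has at most $N_1$ nonzero entries. Hence $\lambda:\ell^\infty\to\ell^1$ is Lipschitz, say with constant $L$. It does not change if entries $y_n\le1$ are replaced by $0$.

Let $U=(U_n)$ be independent variables with a common smooth density supported in $[-1,1]$. For $0<\kappa\le1/2$ and $y\in c_0$, put $\lambda^\kappa(y)=\mathbb E\,\lambda(y+\kappa U)$. On a ball of radius $1/4$ in $c_0$, we have $y_n+\kappa U_n\le1$ for all $n$ beyond some $n_0$. On this ball, $\lambda^\kappa$ is an ordinary mollification in $(y_1,\dots,y_{n_0})$. By Lemma \ref{lem:T}, only finitely many of its components are nonzero there. So $\lambda^\kappa:c_0\to\ell^1$ is $C^\infty$ and $L$-Lipschitz, and $|\lambda^\kappa-\lambda|_1\le L\kappa$.

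For $\mu\in\M$, let $y_n(\mu)=\e^{-1}\langle\zeta_n,\mu^{\rm ac}\rangle$, where $\mu^{\rm ac}$ is the absolutely continuous part. This is a bounded linear map $\M\to c_0$. Therefore
\[
F_0(x,\mu)=-\sum_n\lambda^\kappa_n(y(\mu))\,\zeta_n(x)
\]
satisfies (F1) and (F2).

\textit{Step 3. (A profitable deviation)} Let $\mu\in\I$, $y=y(\mu)$ and $\lambda=\lambda(y)$. By Proposition \ref{prop:osc}(iii), $t(y)=1$, so $z_n=(y_n-1)^+$. Consequently:
\begin{itemize}
\item if $\lambda_j<0$, then $z_j>0$, so $\langle\zeta_j,\mu\rangle>\e$;
\item if $\lambda_j>0$, then $0\le z_j<T_j(z)\le1$, so $\langle\zeta_j,\mu\rangle<2\e$. This happens for at most $N_0$ indices.
\end{itemize}
Choose $n$ maximizing the finitely supported sequence $(\lambda_n)$. Then $\lambda_n\ge|\lambda^+|_1/N_0$. By Proposition \ref{prop:osc}(ii) and the choice of $\e$,
\[
\sum_j\lambda_j\langle\zeta_j,\mu_n-\mu\rangle\ \ge\ 3\e|\lambda^+|_1-\frac\e2|\lambda|_1-2\e|\lambda^+|_1+\e|\lambda^-|_1\ =\ \frac\e2|\lambda|_1\ \ge\ \frac{\e\delta_0}2 .
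\]
Replacing $\lambda$ by $\lambda^\kappa$ changes the left side by at most $2L\kappa$. Fix $\kappa\le\e\delta_0/(8L)$. Then for every $\mu\in\I$ there is $n$ with
\[
\langle F_0(\cdot,\mu),\mu-\mu_n\rangle\ge\e\delta_0/4 .
\]

\textit{Step 4. (Conclusion)} Choose $M_1$ with $M_1\e\delta_0/4\ge M+2\max_\G|\langle g,\cdot\rangle|$. Let $L_1$ be a Lipschitz constant of $M_1F_0$, and set
\[
F(x,\mu)=M_1F_0(x,\mu)-L_1\big(\mu(\R^m)-1\big).
\]
The last term gives (F3) and vanishes on probability measures. By Step 3, $\Gap_{g+F}\ge M$ on $\G$. By Corollary \ref{cor}(i), there is no solution.
\end{proof}

\begin{theorem}\label{main2}
Assume (A) and (U). Then \eqref{mfg} has a solution.
\end{theorem}

\begin{proof}
Let $\mu_n\rightharpoonup\mu$ in $\I$. Lemma \ref{lem:unif} gives $f(x,\alpha,\mu_n)\to f(x,\alpha,\mu)$ for all $(x,\alpha)$. By equicontinuity, the convergence is uniform in $\alpha$. Apply Corollary \ref{cor}(ii).
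\end{proof}

\subsection{Local couplings}

In this subsection,
\begin{equation}\label{line}
m=1,\qquad A=[1,2],\qquad\LL_\alpha\varphi=\alpha\varphi''+b(x)\varphi',
\end{equation}
where $b$ is Borel and satisfies (A4) and (A5). We write $\rho$ for the density of $\mu$. A \emph{congestion cost} is
\[
f(x,\alpha,\mu)=f_0(x,\rho(x))+\alpha f_1(x,\rho(x)),
\]
where $f_0,f_1$ are Borel in $x$, continuous and nondecreasing in $\rho\ge0$, and satisfy $|f_i|\le KV^d$.

\begin{theorem}\label{main3}
For the dynamics \eqref{line}, the following statements are equivalent.
\begin{enumerate}[label=(\Roman*)]
\item The drift $b$ is approximately differentiable almost everywhere.
\item Problem \eqref{mfg} has a solution for every congestion cost.
\end{enumerate}
Under (I), the feedback can be taken non-randomized. If (I) fails, there is a congestion cost without solution in which $f_0$ does not depend on $\rho$, and $f_1$ is $C^\infty$ in $\rho$ with bounded $\rho$-derivatives of every positive order.
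\end{theorem}

We first rewrite the system. For $\pi\in\G$, define $\phi(x)\,dx=\int_A\alpha\,\pi(dx,d\alpha)$. By \eqref{fpk}, $\phi'-b\rho$ is constant. The constant is zero, because $\phi\ge0$ and $b\rho\in L^1$. Thus
\begin{equation}\label{sa}
\phi'=b\rho,\qquad\phi/2\le\rho\le\phi,\qquad\int\rho\,dx=1 .
\end{equation}
In particular $\phi>0$, and $\phi(x)=\int_{-\infty}^xb\rho$ is linear in $\rho$. As $\rho$ ranges over $\I$, the functions $\phi$ are uniformly bounded and locally equi-Lipschitz. Conversely, a pair satisfying \eqref{sa} comes from the feedback $\upalpha=\phi/\rho$.

Put $p=-u'$, $q=c-bp$ and $\Gamma(s)=\max\{s,s/2\}$. The Bellman equation says that $\min_\alpha\alpha(p'+f_1)=q-f_0$. This is equivalent to
\begin{equation}\label{sb}
p'+f_1(x,\rho)=\Gamma\big(q-f_0(x,\rho)\big).
\end{equation}
Optimality of the control means that, almost everywhere,
\begin{equation}\label{sc}
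\rho=\phi\ \text{ where }q>f_0(x,\rho),\qquad\rho=\phi/2\ \text{ where }q<f_0(x,\rho).
\end{equation}
So solving \eqref{mfg} amounts to solving \eqref{sa}--\eqref{sc} with $u$ of polynomial growth.

\begin{proof}[Proof that (I) implies (II)]
\textit{Step 1. (A regularized game)} Let $0<\e\le1$ and $f_0^\e=f_0+\e\rho$. The set $\I$ is convex, closed and bounded in $L^2$. For $\bar\rho\in\I$, let $\mathcal T\bar\rho$ be the minimizer over $\I$ of
\[
\rho\longmapsto\int\Big(\int_0^{\rho(x)}f_0^\e(x,t)\,dt+f_1(x,\bar\rho)\,\phi\Big)dx .
\]
This functional is strictly convex, and $L^2$-continuous on $\I$ by the moment bounds. Adding the first order conditions for $\rho_i=\mathcal T\bar\rho_i$, $i=1,2$, gives
\[
\e\|\rho_1-\rho_2\|_{L^2}^2\le\int|f_1(x,\bar\rho_1)-f_1(x,\bar\rho_2)|\,|\phi_1-\phi_2|\,dx .
\]
The functions $\phi$ form a precompact subset of $L^1(V^ddx)$. The inequality therefore shows that $\mathcal T$ is continuous and has precompact range in $L^2$. Schauder's theorem gives a fixed point $\rho_\e$. Its first order condition says that it has zero gap for the cost $f_0^\e+\alpha f_1$. Proposition \ref{prop:hjb} then provides $(c_\e,u_\e)$, with bounds independent of $\e$.

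\textit{Step 2. (The limit)} Along a sequence $\e\to0$ we have $c_\e\to c$, $u_\e\to u$ in $C^1_{\rm loc}$, $\phi_\e\to\phi$ locally uniformly, and $\rho_\e\rightharpoonup\rho$ in $L^1$. The function $u$ has polynomial growth, and \eqref{sa} holds. By \eqref{sb}, the $p_\e'$ are locally bounded, so they converge weakly-$*$ to $p'$ on bounded sets.

Let $J(x)$ be the interval of minimizers of $t\mapsto\int_0^t(f_0(x,s)-q(x))\,ds$ on $[\phi(x)/2,\phi(x)]$. Condition \eqref{sc} means that $\rho(x)\in J(x)$. Likewise, $\rho_\e(x)$ minimizes $\int_0^t(f_0^\e(x,s)-q_\e(x))\,ds$ on $[\phi_\e(x)/2,\phi_\e(x)]$. Hence $\operatorname{dist}(\rho_\e(x),J(x))\to0$ a.e., and the weak limit satisfies \eqref{sc}. Since $f_0(x,\cdot)$ is constant on $J(x)$,
\begin{equation}\label{limG}
p_\e'+f_1(x,\rho_\e)\to G(x):=\Gamma\big(q-f_0(x,\rho)\big)\quad\text{a.e.}
\end{equation}
It remains to show that
\begin{equation}\label{goal}
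p'+f_1(x,\rho)=G\quad\text{a.e.}
\end{equation}
This is immediate on any set where $\rho_\e$ converges a.e., in particular where $J(x)$ is a point.

Let $D$ be the set where $J(x)$ has positive length. There $f_0(x,\cdot)=q(x)$ on $J(x)$. Let $\Pi_x:[-\infty,\infty]\to J(x)$ be the projection, and put $s_\e=(q_\e-q)/\e$. For $t$ in the interior of $J(x)$, we have $f_0^\e(x,t)-q_\e=\e(t-s_\e)$. So for small $\e$, the numbers $\rho_\e(x)-t$ and $s_\e(x)-t$ have the same sign. Using finer and finer finite grids of values $t$, we get
\begin{equation}\label{proj}
\rho_\e(x)-\Pi_x(s_\e(x))\to0\quad\text{a.e.\ in }D .
\end{equation}
On $D\cap\{b=0\}$, $s_\e=(c_\e-c)/\e$ does not depend on $x$. It converges in $[-\infty,\infty]$ along a subsequence, so \eqref{goal} holds there.

\textit{Step 3. (Use of the approximate derivative)} By (I) and Theorem \ref{thm:W}(ii), almost all of $D\cap\{b\ne0\}$ is a countable union of bounded measurable sets $D'$, on each of which $1/b$ agrees with some $\beta\in C^1(\R)$. Fix one such set, and put
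\[
w_\e=(c_\e-c)\beta-(p_\e-p).
\]
Then $w_\e\to0$ locally uniformly, the $w_\e'$ are locally bounded, and $s_\e=b\,w_\e/\e$ on $D'$. By \eqref{limG} and \eqref{proj}, a.e.\ in $D'$,
\[
w_\e'-\Psi(x,w_\e/\e)\to0,\qquad\text{where }\ \Psi(x,\tau)=p'(x)-G(x)+f_1\big(x,\Pi_x(b(x)\tau)\big).
\]
The function $\Psi$ is essentially bounded for $x\in D'$, and continuous in $\tau\in[-\infty,\infty]$.

Let $(\nu_x)$ be the Young measure on $[-\infty,\infty]$ generated by a subsequence of $w_\e/\e$. For $\eta\in C([-\infty,\infty])$, the locally bounded function $\eta(w_\e/\e)w_\e'$ is the derivative of $\int_0^{w_\e}\eta(t/\e)\,dt$, which tends to $0$ locally uniformly. It therefore tends to $0$ weakly-$*$ on bounded sets, and
\[
\int\eta(\tau)\Psi(x,\tau)\,d\nu_x(\tau)=0\quad\text{for a.e.\ }x\in D' .
\]
Letting $\eta$ run through a countable dense set, we find that $\Psi(x,\cdot)=0$ $\nu_x$-a.e. Thus $\Pi_x(b(x)\tau)$ lies, for $\nu_x$-a.e.\ $\tau$, in the set $\{t:f_1(x,t)=G(x)-p'(x)\}$. This set is an interval, because $f_1(x,\cdot)$ is monotone. So it contains the mean $\int\Pi_x(b(x)\tau)\,d\nu_x(\tau)$, which equals $\rho(x)$ by \eqref{proj}. This proves \eqref{goal}.
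\end{proof}

\begin{proof}[Proof that (II) implies (I)]
Suppose that (I) fails. We construct a cost without solution.

\textit{Step 1. (The cost)} By Theorem \ref{thm:W}(i), $b\ne0$ at almost every point where it is not approximately differentiable. After changing $x$ into $-x$ if necessary, we can find a compact set $E\subset(x_0,x_1)$ of positive measure on which $b<0$ and $b$ is nowhere approximately differentiable.

Call a pair satisfying \eqref{sa} \emph{admissible} if $\rho=\phi$ outside $E$. Let $\phi_*$ be the probability density proportional to $\exp\int_0^xb$. For an admissible pair, $\log(\phi/\phi_*)$ has oscillation at most $\frac12\int_E|b|$, and $\int_{E^c}\phi\le1\le\int\phi$. So $\phi/\phi_*\to1$ uniformly as we shrink the measure of $E$. We fix $E$ so small that the ratio of any two admissible functions $\phi$ lies in $[\frac{19}{20},\frac{21}{20}]$.

Let $(\rho_\circ,\phi_\circ)$ be the admissible pair with $\rho_\circ=\frac34\phi_\circ$ on $E$. Every admissible pair satisfies
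\begin{equation}\label{range}
\frac\phi{\rho_\circ}\in\Big[\frac54,2\Big]\ \text{ and }\ \frac\phi{2\rho_\circ}\in\Big[0,\frac34\Big]\ \text{ on }E,\qquad\frac\rho{\rho_\circ}\in[0,2]\ \text{ outside }E .
\end{equation}
Choose smooth nondecreasing functions $\eta_0,\eta_1$ on $[0,\infty)$, constant on $[3,\infty)$, such that
\begin{itemize}
\item $\eta_0(t)=t-1$ on $[0,2]$;
\item $\eta_1(t)=t-1$ on $[0,\frac34]\cup[\frac54,2]$, and $\eta_1$ vanishes only at $\frac98$.
\end{itemize}
Put $Z(x)=\exp\int_{x_0}^xb\,1_{E^c}$ and $k(x)=-(x-x_0)\,b(x)Z(x)^{-2}$, so that $k>0$ on $E$. Let $E_1=[x_1,x_1+1]$, and define $k_1>0$ by $k_1\int_{E_1}Z^2=(x_1-x_0)/2$. Set
\[
h(x,\rho)=k\,\rho_\circ\,\eta_1(\rho/\rho_\circ)\,1_E+k_1\rho_\circ\,\eta_0(\rho/\rho_\circ)\,1_{E_1},\qquad M=M_0V^{\theta+1}1_{E^c},
\]
\[
f=\alpha\,h(x,\rho)+(\alpha-1)M(x).
\]
Thus $f_0=-M$ and $f_1=h+M$. The function $h$ is bounded, and $f$ has the regularity stated in the theorem. The constant $M_0>0$ is chosen in the next step. Suppose that a solution exists, and write $h$ for $h(x,\rho(x))$.

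\textit{Step 2. (The solution is admissible)} Equation \eqref{sb} reads
\[
p'+h=\max\{q,(q-M)/2\}=\vartheta q
\]
for some measurable $\vartheta$ with values in $[\frac12,1]$. With $\Theta=\exp\int_0^x\vartheta b$, this becomes $(p\Theta)'=(\vartheta c-h)\Theta$.

By (A4), $x\vartheta b\to-\infty$ as $|x|\to\infty$, uniformly in $\vartheta$. So $\Theta$ decays faster than any power, and $\int_x^\infty\Theta\le CV(x)\Theta(x)$ for $x\ge0$. The symmetric bound holds for $x\le0$, and $C$ depends only on $b$. The limits of $p\Theta$ at $\pm\infty$ exist, and they vanish because $u$ has polynomial growth. Integrating over $\R$ and then over half-lines, we obtain
\[
|c|\le2\sup|h|,\qquad|p|\le3C\sup|h|\,V,\qquad|q|\le C_1V^{\theta+1},
\]
where $C_1$ depends neither on $M_0$ nor on the solution.

Take $M_0>C_1$. Then $q>f_0$ outside $E$, so the pair $(\rho,\phi)$ is admissible by \eqref{sc}. We may now take $\vartheta=\rho/\phi$ everywhere, which gives
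\begin{equation}\label{flux}
(p\phi)'=c\rho-h\phi,\qquad p\phi\to0\ \text{ at }\pm\infty .
\end{equation}
Finally, $w=(\phi-\phi_\circ)/Z$ satisfies
\begin{equation}\label{weq}
w'=Z^{-1}b\,(\rho-\rho_\circ)\,1_E .
\end{equation}

\textit{Step 3. (The case $c\ne0$ is impossible)} Where $q=0$, we have $p\ne0$ and $b=c/p$. The function $c/p$ is differentiable a.e.\ on $\{p\ne0\}$. By Theorem \ref{thm:W}(i), $q\ne0$ a.e.\ on $E$. Hence $\rho\in\{\phi/2,\phi\}$ a.e.\ on $E$. By \eqref{range},
\[
h=k(\rho-\rho_\circ)1_E+k_1(\rho-\rho_\circ)1_{E_1}.
\]
A deviation to $(\rho_\circ,\phi_\circ)$ is not profitable, and neither pair pays the penalty $M$. Therefore, by \eqref{weq} and the choice of $k$ and $k_1$,
\[
0\ge\int h\,(\phi-\phi_\circ)\,dx=-\int_{x_0}^{x_1}(x-x_0)\,ww'\,dx+\frac{x_1-x_0}2\,w(x_1)^2=\frac12\int_{x_0}^{x_1}w^2\,dx .
\]
So $w=0$ on $[x_0,x_1]$, and \eqref{weq} gives $\rho=\rho_\circ$ a.e.\ on $E$. This contradicts \eqref{range}.

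\textit{Step 4. (The case $c=0$ is impossible)} Now $q=-bp$ has the sign of $p$ on $E$. By \eqref{sc} and \eqref{range}, $h>0$ on $E\cap\{p>0\}$ and $h<0$ on $E\cap\{p<0\}$. Also $h=0$ on $(-\infty,x_1)\setminus E$. By \eqref{flux}, $(p\phi)^2$ is nonincreasing on $(-\infty,x_1]$, so it vanishes there. Hence $h=0$ a.e.\ on $E$, which means that $\rho=\frac98\rho_\circ$ a.e.\ on $E$.

Integrating \eqref{flux} over $(x_1,\infty)$ gives $k_1w(x_1)\int_{E_1}Z\phi=0$. So $w=0$ on $[x_1,\infty)$. By \eqref{weq}, $w$ is nonincreasing, hence nonnegative. Therefore $\rho\ge\rho_\circ$ outside $E$ and $\rho>\rho_\circ$ on $E$. This is impossible for two probability densities.
\end{proof}

\subsection{Some remarks and examples}

\begin{remark}
In Theorem \ref{main1} the running cost $g$ is arbitrary, so strict convexity in the control does not help. The failure is also stable: any cost within uniform distance $M/3$ of $g+F$ has gap at least $M/3$. By Theorem \ref{main2}, none of these costs satisfies (U). In particular $D_\mu F$, although bounded and smooth, is not uniformly continuous on the probability densities.
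\end{remark}

\begin{remark}
Theorem \ref{main1} shows that \cite[Corollary 4.4]{K}, as stated in the version of November 2023, needs an additional hypothesis. Take $A=\{1,2\}$, $\LL_\alpha=\alpha(\Delta-x\cdot\nabla)$ and $f=F$. Assumptions (A) and (C) of \cite{K} hold. The invariant density of a feedback $\upalpha$ is proportional to $e^{-|x|^2/2}/\upalpha(x)$. So the $L^1$ graph norms of the generators are equivalent, which gives (A*). The identity $|\upalpha-\upbeta|=(2\upalpha-3)(\upalpha-\upbeta)$ for feedbacks $\upalpha,\upbeta$ gives the weak-$*$ continuity assumptions (B). Yet there is no solution. Theorem \ref{main2} is a valid substitute with randomized feedbacks, and it needs no sign condition.
\end{remark}

\textbf{Examples.}
\begin{enumerate}[label=(\arabic*)]
\item Condition (I) of Theorem \ref{main3} holds if $b$ has locally bounded variation, or if it takes countably many values.
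\item Let $b(x)=-x+W(x)$, where $W$ is bounded and continuous, and is a Brownian path on some interval. Almost surely, such a path is nowhere approximately differentiable \cite{GH}. So a continuous drift can carry a congestion game without equilibrium.
\end{enumerate}
Theorem \ref{main3} is limited to the dynamics \eqref{line}, and its counterexample is not separable in $\alpha$ and $\rho$. We do not know the corresponding criterion for local couplings in higher dimension.

\end{document}
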